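# A short proof of Mahmudov's sufficient conditions for optimality for parabolic differential inclusions and duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Mahmudov's sufficient condition for optimality for a parabolic differential inclusion is derived from the definitions by one chain of pointwise inequalities. The proof uses no Hamiltonian function, no subdifferential calculus and no minimum condition. His non-convex theorem follows by a change of the multiplier, and the same calculation gives the multi-dimensional and duality theorems. Solutions are taken to be of class $C^{1,2}$ up to the boundary, and the duality theorems concern zero lateral data. Examples show that boundary regularity cannot simply be omitted.

**AMS Subject Classifications:** 49K20, 49N15, 35R70

**Keywords** Parabolic inclusion · Locally conjugate mapping · Sufficient conditions · Lagrange identity · Duality

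## 1 Introduction

Differential inclusions describe control systems without explicit reference to the controls. Optimality conditions for them are conveniently written with Pshenichnyi's locally conjugate mapping (LCM) [1]. For inclusions of parabolic type this approach has been developed in [2–6].

This note concerns the main theorem of Mahmudov's paper [3, Theorem 3.1]: an admissible solution of a convex problem is optimal whenever the conjugate boundary value problem has a solution. The proof in [3] identifies the LCM with the subdifferential of the Hamiltonian function $W_a$ by [1, Theorem 2.1]. It then merges two subdifferentials by the Moreau–Rockafellar theorem (its elementary inclusion suffices), eliminates $W_a$ by an assumed minimum condition, and integrates by parts. The equality of the direct and dual values calls on a further result, [1, Lemma 2.2]. The Hamiltonian description of the LCM is retained in [6], and the sufficiency and duality proofs for ordinary inclusions in [7] also pass through it.

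In the first part of the note we show that all three steps preceding the integration can be omitted. The inequality that defines the LCM already bounds the increment of the integrand from below by a divergence whose flux is zero. This argument uses neither convexity nor the minimum condition. As a result, the non-convex theorem of [3] becomes the special case with multiplier $tx^*$. In the second part the same divergence identity gives the duality theorems.

The underlying principle is classical. Verifying optimality by a pointwise inequality and a total derivative is the method of Mangasarian [8] and Krotov [9]. Working with subgradients jointly in the state and the velocity is Rockafellar's method for convex Bolza problems [10], which is the closest model for our proof. The description of the LCM by an inequality on the graph is standard (compare coderivatives of convex mappings in [11]). It is also known that a non-empty LCM forces the minimum condition [1,7]. Our contribution is the shorter derivation, the reduction of the non-convex theorem, and the examples in Remarks 3.2 and 3.3.

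We take solutions in $C^{1,2}$ up to the boundary. For the problem on the square $Q$ this agrees with [3], whose proof evaluates derivatives on the boundary and whose dual problem is posed in $C^{1,2}(Q)$. Remark 3.1 extends the main theorem to a wider class. For the multi-dimensional problem, [3] defines solutions with less boundary regularity than its use of Green's formula requires. Our statement is narrower on this point, and Remark 3.3 shows that the theorem fails under the literal definition.

Section 4 closes with the controlled heat equation.

## 2 Necessary definitions and statement of the problems

Let $a:\mathbb R^n\to2^{\mathbb R^n}$ have graph $\operatorname{gph}a=\{(z,v):v\in a(z)\}$, and let $(z_0,v_0)\in\operatorname{gph}a$. The mapping is called convex if its graph is convex. The LCM $a^*(v^*;(z_0,v_0))$ consists, by definition, of those $\xi$ for which $(-\xi,v^*)$ has non-negative inner product with every vector of the cone generated by $\operatorname{gph}a-(z_0,v_0)$. Written out,

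$$
\xi\in a^*(v^*;(z_0,v_0))\iff \langle \xi,z-z_0\rangle\le\langle v^*,v-v_0\rangle\quad\text{for all }(z,v)\in\operatorname{gph}a. \tag{1}
$$

The subdifferential of $g:\mathbb R^n\to\mathbb R$ is defined by

$$
u^*\in\partial g(z_0)\iff g(z)-g(z_0)\ge\langle u^*,z-z_0\rangle\quad\text{for all }z. \tag{2}
$$

We keep the global inequalities (1) and (2) as definitions when $a$ and $g$ are not convex.

Put $Q=[0,1]^2$ and

$$
Px=x_{\tau\tau}-x_t,\qquad P^*x^*=x^*_{\tau\tau}+x^*_t .
$$

The space $C^{1,2}(Q)$ consists of the functions $x:Q\to\mathbb R^n$ for which $x,x_t,x_\tau,x_{\tau\tau}$ are continuous on $Q$. The basic problem is

$$
I(x)=\iint_Q g(x(t,\tau),t,\tau)\,dt\,d\tau\to\inf, \tag{3}
$$

$$
Px(t,\tau)\in a(x(t,\tau),t,\tau),\qquad 0<t\le1,\quad 0<\tau<1, \tag{4}
$$

$$
x(0,\tau)=\alpha(\tau),\qquad x(t,0)=\beta_0(t),\qquad x(t,1)=\beta_1(t). \tag{5}
$$

Here $g,\alpha,\beta_0,\beta_1$ are continuous, and nothing is assumed about the dependence of $a$ on $(t,\tau)$. A function $x\in C^{1,2}(Q)$ satisfying (4) and (5) is called admissible. We usually omit the arguments $(t,\tau)$; the sets $a^*$ and $\partial g$ are formed with these arguments fixed.

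For the multi-dimensional problem, let $G\subset\mathbb R^m$ be bounded and open, let $D=(0,1)\times G$, and write $\partial_i=\partial/\partial\tau_i$. Given $d_{ij}=d_{ji}\in C^1(\overline G)$, $b_i\in C^1(\overline G)$ and $c\in C(\overline G)$, put

$$
\begin{aligned}
Lx&=\sum_{i,j}\partial_i(d_{ij}\partial_jx)+\sum_i b_i\partial_ix+cx,\\
L^*x^*&=\sum_{i,j}\partial_i(d_{ij}\partial_jx^*)-\sum_i\partial_i(b_ix^*)+cx^*.
\end{aligned}
$$

With $g$ continuous on $\mathbb R\times\overline D$, the problem for scalar $x\in C^{1,2}(\overline D)$ is

$$
\begin{gathered}
\int_D g(x,t,\tau)\,dt\,d\tau\to\inf,\qquad Lx-x_t\in a(x)\ \text{ in }D,\\
x(0,\cdot)=\alpha,\qquad x=\beta\ \text{ on }(0,1)\times\partial G.
\end{gathered} \tag{6}
$$

## 3 Sufficient conditions for optimality for parabolic inclusions

**Theorem 3.1** *An admissible solution $\tilde x$ of problem (3)–(5) is optimal if there is $x^*\in C^{1,2}(Q)$ such that*

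(a) $P^*x^*\in a^*(x^*;(\tilde x,P\tilde x))+\partial g(\tilde x)$ *in the interior of $Q$,*

(b) $x^*(1,\tau)=x^*(t,0)=x^*(t,1)=0$ *for $t,\tau\in[0,1]$.*

*Proof* Let $x$ be admissible and put $y=x-\tilde x$. At any interior point, (a) provides $u^*\in\partial g(\tilde x)$ with $P^*x^*-u^*\in a^*(x^*;(\tilde x,P\tilde x))$. Apply (2), then (1) with $(z,v)=(x,Px)$, and then the product rule:

$$
\begin{aligned}
g(x)-g(\tilde x)\ \ge\ \langle u^*,y\rangle\ &\ge\ \langle P^*x^*,y\rangle-\langle x^*,Py\rangle\\
&=\ \partial_t\langle x^*,y\rangle+\partial_\tau\big(\langle x^*_\tau,y\rangle-\langle x^*,y_\tau\rangle\big).
\end{aligned} \tag{7}
$$

By (5) and (b), the function under $\partial_t$ vanishes at $t=0,1$, and the function under $\partial_\tau$ vanishes at $\tau=0,1$. Integrating the two ends of (7) over $Q$ gives $I(x)-I(\tilde x)\ge0$. ∎

Both ends of (7) are continuous, so no measurable choice of $u^*$ is needed.

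To compare with [3], put $W_a(z,v^*)=\inf\{\langle v,v^*\rangle:v\in a(z)\}$. Theorem 3.1 of [3] draws the same conclusion from (a), (b), the convexity of $a$ and $g$, and the minimum condition

(c) $\langle P\tilde x,x^*\rangle=W_a(\tilde x,x^*)$.

It is therefore contained in the theorem just proved. Condition (c) in fact follows from (a), on taking $z=z_0$ in (1).

Next is the non-convex theorem [3, Theorem 3.2]. Its conjugate inclusion is defined there through $W_a$ and is written out here as (i).

**Theorem 3.2** *Let $\tilde x$ be admissible for (3)–(5), and let $x^*\in C^{1,2}(Q)$ satisfy* (b). *Suppose that at every interior point of $Q$ condition* (c) *holds and, for all $z\in\mathbb R^n$,*

(i) $W_a(z,x^*)-W_a(\tilde x,x^*)\ge\langle P^*x^*,z-\tilde x\rangle$,

(ii) $g(z)-g(\tilde x)\ge\langle x^*,z-\tilde x\rangle$.

*Then $\tilde x$ is optimal.*

*Proof* By (i) and (c), $\langle P^*x^*,z-\tilde x\rangle\le\langle x^*,v-P\tilde x\rangle$ for all $(z,v)\in\operatorname{gph}a$. Multiplying by $t\ge0$ shows that $tP^*x^*\in a^*(tx^*;(\tilde x,P\tilde x))$. Condition (ii) says that $x^*\in\partial g(\tilde x)$. Since $P^*(tx^*)=tP^*x^*+x^*$, Theorem 3.1 applies with the multiplier $tx^*$. ∎

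The factor $t$ matters here: simply adding (i) and (ii) and integrating leaves the term $\iint_Q\langle x^*,x-\tilde x\rangle\,dt\,d\tau$ unaccounted for.

**Theorem 3.3** *An admissible solution $\tilde x\in C^{1,2}(\overline D)$ of problem (6) is optimal if some $x^*\in C^{1,2}(\overline D)$ vanishes for $t=1$ and for $\tau\in\partial G$, and satisfies*

$$
L^*x^*+x^*_t\in a^*(x^*;(\tilde x,L\tilde x-\tilde x_t))+\partial g(\tilde x)\quad\text{in }D.
$$

*Proof* With $P=L-\partial_t$ and $P^*=L^*+\partial_t$, the inequalities in (7) are unchanged. By the symmetry of $d_{ij}$, the identity in (7) becomes

$$
\begin{gathered}
yP^*x^*-x^*Py=\partial_t(x^*y)+\sum_i\partial_iF_i,\\
F_i=\sum_jd_{ij}(y\,\partial_jx^*-x^*\partial_jy)-b_ix^*y.
\end{gathered} \tag{8}
$$

Here $x^*y=0$ at $t=0,1$, and $F_i=0$ for $\tau\in\partial G$. A line parallel to the $\tau_i$-axis meets $G$ in at most countably many intervals with endpoints on $\partial G$. The bounded function $\partial_iF_i$ has integral zero over each of them. By Fubini's theorem the right side of the identity has integral zero over $D$, and the conclusion follows as before. ∎

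The remaining remarks concern the class of solutions only. They are not used in the proofs of the theorems.

**Remark 3.1** Theorem 3.1 remains true if $x,\tilde x,x^*$ are continuous on $Q$, are of class $C^{1,2}$ in its interior, and have first $\tau$-derivatives bounded on each strip $[\delta,1-\delta]\times(0,1)$. Indeed, integrate (7) over $[\delta,1-\delta]\times[\varepsilon,1-\varepsilon]$. As $\varepsilon\to0$ the lateral terms tend to zero, because $x^*$ and $y$ tend to zero uniformly on those sides. As $\delta\to0$ the other two boundary terms tend to zero by the continuity of $\langle x^*,y\rangle$.

**Remark 3.2** The condition on the $\tau$-derivatives in Remark 3.1 cannot be omitted, even for linear problems. Put

$$
Y=\tau\sin(\pi/\tau),\qquad Z=\tau\cos(\pi/\tau)+\tau^4,\qquad h=\pi^2+12\tau^2.
$$

The functions $Y,Z$ extend continuously to $[0,1]$ and vanish at both ends. They satisfy $Y''=-\pi^2\tau^{-4}Y$ and $Z''=-\pi^2\tau^{-4}Z+h$, so

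$$
\int_0^1hY\,d\tau=\big[Z'Y-ZY'\big]_{0+}^{1}=-\pi .
$$

Take $n=1$, zero data, $a(z,t,\tau)=\{qz\}$ for $t,\tau>0$, and $g(z,t,\tau)=u^*z$, where

$$
q=-\pi^2\tau^{-4}-t^{-1},\qquad u^*=t(1-t)h+(2-3t)Z\in C(Q).
$$

The function $x^*=t(1-t)Z$ satisfies $P^*x^*=qx^*+u^*$, so (a)–(c) hold for $\tilde x=0$. However, $x=tY$ also satisfies (4) and (5), and $I(x)=-\pi/12<0=I(\tilde x)$.

**Remark 3.3** For problem (6), the definition in [3] requires smoothness in $D$ and continuity up to $\{0\}\times G$ and $(0,1)\times\partial G$. It imposes nothing at the edge $\{0\}\times\partial G$, and Theorem 3.3 fails in that class. Take $G=(0,1)$, $L=\partial_\tau^2$, $a\equiv\{0\}$, zero data, and

$$
x^*=(1-t)\sin\pi\tau,\qquad g(z,t,\tau)=zP^*x^*=-z\big(1+\pi^2(1-t)\big)\sin\pi\tau .
$$

The sufficient conditions, including (c), hold for $\tilde x=0$. Now let

$$
x(t,\tau)=\sum_{k\in\mathbb Z}\varphi(t,\tau+2k),\qquad \varphi(t,s)=s\,t^{-3/2}e^{-s^2/(4t)}.
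$$

This function solves the heat equation for $t>0$. It is odd and $2$-periodic in $\tau$, so it vanishes at $\tau=0,1$. As $t\to0$ it tends to zero uniformly on compact subsets of $G$. Thus it is admissible in the wider sense. It is integrable, since $\int_0^1|x|\,d\tau\le4t^{-1/2}$, and

$$
\int_0^1x\sin\pi\tau\,d\tau=\frac12\int_{\mathbb R}\varphi(t,s)\sin\pi s\,ds=2\pi^{3/2}e^{-\pi^2t}>0.
$$

Hence $I(x)<0=I(\tilde x)$.

## 4 Duality for parabolic inclusions

As in [3], let $\beta_0=\beta_1=0$, and define

$$
\Omega_a(\xi,v^*)=\inf_{(z,v)\in\operatorname{gph}a}\{\langle v,v^*\rangle-\langle z,\xi\rangle\},\qquad
-g^*(u^*)=\inf_z\{g(z)-\langle z,u^*\rangle\}. \tag{9}
$$

A pair $\{x^*,u^*\}$ is called dual admissible if $x^*\in C^{1,2}(Q)$ satisfies (b) and $u^*\in C(Q)$. The dual problem is to maximize, over such pairs,

$$
I_*(x^*,u^*)=\iint_Q\big[\Omega_a(P^*x^*-u^*,x^*)-g^*(u^*)\big]\,dt\,d\tau-\int_0^1\langle x^*(0,\tau),\alpha(\tau)\rangle\,d\tau. \tag{10}
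$$

The value $-\infty$ is allowed. If the first integrand is not measurable, its integral is understood as an upper integral.

**Theorem 4.1** *Let $\beta_0=\beta_1=0$. Then $I_*(x^*,u^*)\le I(x)$ for every admissible $x$ and every dual admissible pair $\{x^*,u^*\}$.*

*Proof* Substitute $(z,v)=(x,Px)$ in (9) and add. The terms containing $u^*$ cancel, leaving

$$
\Omega_a(P^*x^*-u^*,x^*)-g^*(u^*)\le g(x)-\big(\langle P^*x^*,x\rangle-\langle x^*,Px\rangle\big). \tag{11}
$$

Use the identity in (7) with $x$ in place of $y$. By (5) and (b), the expression in parentheses has integral $-\int_0^1\langle x^*(0,\tau),\alpha(\tau)\rangle\,d\tau$ over $Q$. Integrating (11) proves the assertion. ∎

**Theorem 4.2** *Let $\beta_0=\beta_1=0$. Suppose that an admissible $\tilde x$ and a dual admissible pair $\{x^*,u^*\}$ satisfy* (a) *with the subgradient $u^*$, that is,*

$$
u^*\in\partial g(\tilde x),\qquad P^*x^*-u^*\in a^*(x^*;(\tilde x,P\tilde x))
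$$

*in the interior of $Q$. Then $I(\tilde x)=I_*(x^*,u^*)$, the function $\tilde x$ solves the direct problem, and $\{x^*,u^*\}$ solves the dual problem.*

*Proof* By (1) and (2), the two inclusions say that the infima on the left of (11) are attained at $(\tilde x,P\tilde x)$ and at $\tilde x$. So (11) is an equality for $x=\tilde x$, and integration gives $I_*(x^*,u^*)=I(\tilde x)$. Both optimality assertions now follow from Theorem 4.1. ∎

For problem (6) with $\beta=0$, define $I_*$ by (10) with $P^*=L^*+\partial_t$, the integrals being taken over $D$ and $G$. A pair is dual admissible if $u^*\in C(\overline D)$ and $x^*\in C^{1,2}(\overline D)$ vanishes for $t=1$ and for $\tau\in\partial G$.

**Theorem 4.3** *Theorems 4.1 and 4.2 hold for problem (6) with $\beta=0$, $P=L-\partial_t$, and solutions in $C^{1,2}(\overline D)$.*

*Proof* Inequality (11) and its equality case are pointwise statements and do not change. Integrating (8) with $x$ in place of $y$, as in the proof of Theorem 3.3, gives

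$$
\int_D(xP^*x^*-x^*Px)\,dt\,d\tau=-\int_Gx^*(0,\tau)\alpha(\tau)\,d\tau .
$$

This is the only other fact used in the two proofs. ∎

Finally, consider problem (3)–(5) for the controlled heat equation

$$
Px=Ax+Bw,\qquad w(t,\tau)\in U\subset\mathbb R^r,
$$

where $A,B$ are matrices and $g$ is convex and differentiable in the state variable. This is the case $a(z)=Az+BU$.

**Theorem 4.4** *An admissible solution $\tilde x$ of this problem, with control $\tilde w$, is optimal if some $x^*\in C^{1,2}(Q)$ satisfies* (b) *and, in the interior of $Q$,*

$$
x^*_{\tau\tau}+x^*_t=A^{\mathsf T}x^*+\nabla g(\tilde x),\qquad
\langle B\tilde w,x^*\rangle=\min_{w\in U}\langle Bw,x^*\rangle .
$$

*Proof* If $v=Az+Bw$ with $w\in U$, the minimum condition gives $\langle x^*,v-P\tilde x\rangle\ge\langle A^{\mathsf T}x^*,z-\tilde x\rangle$. By (1), $A^{\mathsf T}x^*\in a^*(x^*;(\tilde x,P\tilde x))$. Since $\nabla g(\tilde x)\in\partial g(\tilde x)$, Theorem 3.1 applies. ∎

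This is [3, Theorem 4.4], except that the time derivative in the conjugate equation is printed there with a minus sign. Condition (a) gives the plus sign.

## References

1. Pshenichnyi, B.N.: Convex Analysis and Extremal Problems. Nauka, Moscow (1980)
2. Makhmudov, E.N., Pshenichnyi, B.N.: The optimality principle for discrete and differential inclusions of parabolic type with distributed parameters, and duality. Russian Acad. Sci. Izv. Math. **42**(2), 299–319 (1994)
3. Mahmudov, E.N.: Sufficient conditions for optimality for differential inclusions of parabolic type and duality. J. Glob. Optim. **41**, 31–42 (2008)
4. Mahmudov, E.N.: Optimization of Cauchy problem for partial differential inclusions of parabolic type. J. Dyn. Control Syst. **20**(2), 167–180 (2014)
5. Mahmudov, E.N.: Optimal control of parabolic differential inclusions in one space dimension. Int. J. Control (2021). doi:10.1080/00207179.2021.1945148
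6. Mahmudov, E.N.: Optimization of the first mixed boundary value problem for parabolic differential inclusions in a three spatial dimension. arXiv:2103.16934 (2021)
7. Mahmudov, E.N.: Optimal control of differential inclusions with endpoint and state constraints and duality. arXiv:2009.07721 (2020)
8. Mangasarian, O.L.: Sufficient conditions for the optimal control of nonlinear systems. SIAM J. Control **4**, 139–152 (1966)
9. Krotov, V.F.: Global Methods in Optimal Control Theory. Marcel Dekker, New York (1996)
10. Rockafellar, R.T.: Conjugate convex functions in optimal control and the calculus of variations. J. Math. Anal. Appl. **32**, 174–222 (1970)
11. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
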